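# Minimum Cost Integral Network Coding on Directed Networks with Cycles: Polynomial Time for Fixed Rates and a Fixed Number of Terminals

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the cheapest coded multicast subgraph in which every link carries an integral number of packets per time unit. The problem is NP-hard if either the rate or the number of terminals is unbounded. On directed networks with cycles, its complexity was open even for rate two and two terminals. We give a deterministic algorithm that solves it exactly, for arbitrary capacities and nondecreasing link costs, in polynomial time whenever the rate and the number of terminals are fixed. The algorithm solves a more general problem, in which a link can be configured to favor some receivers over others. This lets us treat sessions that compete for capacity, where even deciding integral feasibility without time sharing is NP-hard. For fixed rates and a fixed total number of terminals, we find in polynomial time an integral subgraph that costs no more than the best one with arbitrary time sharing between sessions. It delivers any fixed fraction below one of every rate, using a time unit that does not depend on the network.**

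## I. Introduction

With network coding, a source can multicast at rate $h$ exactly when it has a flow of value $h$ to each terminal separately [1]. Linear codes achieve this rate, and convolutional codes do so on networks with cycles [2]. Choosing the link rates of minimum cost is therefore a convex program when the costs are convex [3]. Its solution is usually implemented by enlarging the time unit, which increases decoding complexity and delay.

For this reason, Cui and Ho [4] required the link rates to be integral. They observed that the resulting integer program (IP) is NP-hard, and gave $O(k)$-approximation algorithms for $k$ terminals. With unit capacities, the IP is the $h$-connected directed Steiner tree problem. Cheriyan *et al.* [5] showed that it is APX-hard with two terminals when $h$ is unbounded. Liao *et al.* [6] showed that the ratio $k$ is then optimal up to a factor $O(\log k)$ unless NP = ZPP. For $h=2$ the problem is W[1]-hard in the number of terminals [7].

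This leaves the case in which both $h$ and $k$ are fixed, that is, a small block of packets is coded for a small group of receivers. Polynomial-time algorithms are known for $h=1$, even with several sources [8], and for acyclic networks [5]. For networks with cycles, which include every network with a two-way link, the question was left open by [5]. Laekhanukit [9] and Grandoni and Laekhanukit [10] point out that it is open for $h=k=2$. According to [9], it is open even when one terminal needs two paths and the other needs one.

The obvious approach is to guess the nodes where paths merge or branch, and then to join them by disjoint paths. Both steps fail. A minimal cyclic network can have arbitrarily many coding nodes [11], and finding two disjoint paths with prescribed ends in a directed graph is NP-hard [12].

In this paper, we prove three results, all on arbitrary directed networks.

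- The IP of [4] can be solved exactly in time $L^{O(k^3h^3)}$, where $L$ is the input length (Theorem 2). The link costs need only be nondecreasing. This answers the question above.
- Suppose $m$ sessions compete for the links, with fixed integral rates and a fixed total number of terminals, and with no coding across sessions. For every fixed $n$, we find in polynomial time an integral subgraph whose cost is at most the optimum with arbitrary time sharing. With a time unit $n+m$ times the original one, it delivers a fraction $n/(n+m)$ of every rate (Theorem 3).
- Suppose at most $g$ packets are coded together and each session has at most $k$ terminals, with $g$ and $k$ fixed. Then the minimum linear cost under average-load constraints can be computed exactly in polynomial time, for arbitrary rates and any number of sessions (Corollary 1).

All three follow from an exact algorithm for a *mode selection* problem (Theorem 1). There, the capacity of a link may differ between receivers and depends on how the link is configured.

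The closest techniques come from recent work on disjoint paths. The directed disjoint *shortest* paths problem is now known to be polynomial for a fixed number of pairs [13]–[15]. The recursive cutting into cells in [14], [15] is the counterpart of our boxes in Section III-C. In that problem, distances from the sources supply the coordinates. For minimum-sum disjoint paths in *undirected* graphs, Zhao and Xiao [16] keep cheapest partial solutions indexed by flow balances and by regions defined by distances from a bounded number of marks. Our table has the same form. Their bound on the number of marks uses undirected linkage theory.

In our setting the paths need not be shortest, they share links, and the graph is directed. We obtain coordinates from the duals of flow problems in which most of the unknown optimal solution is free. The algorithm cannot compute these coordinates. We show that it can nevertheless list a polynomial number of node sets that approximate every box they define.

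## II. Model, Background and Motivation

### A. Network Coding

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal A)$, which may have cycles and parallel arcs. Each arc $e$ has an integral capacity $c_e$ and a nondecreasing cost function $f_e$. The function is given by a table of rational values at the integers up to the smaller of $c_e$ and the total rate.

A session has a source $s$ and a set of terminals $\mathcal T\subseteq\mathcal N\setminus\{s\}$. A vector $\mathbf z\ge 0$ indexed by $\mathcal A$ *supports rate* $h$ for the session if, for each $t\in\mathcal T$, there is an $s$–$t$ flow of value $h$ bounded by $\mathbf z$. By [1], [2], this is the condition under which the session can be coded over $\mathbf z$. We use integrality, decomposition and duality of minimum cost flows freely [17].

### B. Minimum Cost Subgraph Generation

For one session with integral rate $h$ and $k=|\mathcal T|$, the problem of [4] is

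$$
\begin{aligned}
\text{minimize}\quad &\sum_{e\in\mathcal A} f_e(z_e)\\
\text{subject to}\quad &\mathbf z \text{ supports rate } h,\\
&0\le z_e\le c_e,\quad z_e\in\mathbb Z,\quad \forall e\in\mathcal A .
\end{aligned}\tag{1}
$$

Now let sessions $\sigma=1,\dots,m$ have terminal sets $\mathcal T_\sigma$ and positive integral rates $h_\sigma$. If they are coded separately and share the links in time, the problem becomes

$$
\begin{aligned}
\text{minimize}\quad &\sum_{e\in\mathcal A} f_e(z_e)\\
\text{subject to}\quad &\mathbf y^\sigma \text{ supports rate } h_\sigma \text{ for session }\sigma,\quad\forall\sigma,\\
&\sum_\sigma y^\sigma_e\le z_e\le c_e,\quad z_e\in\mathbb Z,\quad \forall e\in\mathcal A ,
\end{aligned}\tag{2}
$$

where the shares $\mathbf y^\sigma\ge 0$ are real. Real shares again call for a larger time unit. If the shares are required to be integral, then feasibility is NP-hard already for two unicast sessions of rate one [12].

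### C. Mode Selection Formulation

We treat both problems through the following one. There are $k$ *demands* $(s_j,t_j,h_j)$, where $s_j\ne t_j$ and $h_j$ is a positive integer. Put
$$D=\sum_{j=1}^k h_j .$$
Each arc has a nonempty list of *modes*. A mode $\mu$ has a rational price $a(\mu)\ge0$ and an integral capacity $u_j(\mu)$ for each demand $j$. We assume that

$$u_j(\mu)\ge 1\quad\text{for every mode }\mu\text{ and every demand }j. \tag{3}$$

A *design* $F$ is a set of modes with at most one mode per arc. Its cost $a(F)$ is the sum of their prices. An arc with no mode in $F$ is switched off and has capacity zero for all demands. The design is *feasible* if, for each $j$, it admits an $s_j$–$t_j$ flow of value $h_j$ within the capacities $u_j$. The mode selection problem asks for a feasible design of minimum cost.

The modes of an arc need not be comparable, so even feasibility is not a maximum flow computation. Condition (3) cannot be dropped. With two unit demands and the modes $(1,0)$ and $(0,1)$ on every arc, we would obtain the two arc-disjoint paths problem [12].

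We remove ties as follows. Scale the prices to integers, number the modes $1,\dots,M$, and replace the price $a$ of the $i$th mode by $2^Ma+2^{i-1}$. A design that is optimal for the new prices is optimal for the old ones. From now on, *all prices are positive and distinct designs have distinct costs.*

The *length* $\ell_e$ of an arc is the least price of its modes. For a set of modes $F$ and $U\subseteq\mathcal N$, let $F[U]$ consist of the modes in $F$ whose arcs have both ends in $U$. An arc *crosses* $U$ if exactly one of its ends is in $U$. A *segment* of a path in $U$ is a maximal subpath, possibly a single node, whose nodes all lie in $U$. For $p:\mathcal N\to\mathbb R$ and $e=(v,v')$, we write $\Delta_ep=p(v')-p(v)$. Finally, $x^+=\max\{x,0\}$.

## III. Exact Algorithm

### A. Regions and Dynamic Programming

For $R\subseteq\mathcal A$, let $\mathcal G_R$ be obtained from $\mathcal G$ by reversing the arcs of $R$ and giving them length zero. All other arcs keep their lengths $\ell_e$.

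To *augment* $R$ from $v$ to $v'$, take a shortest simple $v$–$v'$ path in $\mathcal G_R$, chosen by a fixed deterministic rule. Add its unreversed arcs to $R$, and remove from $R$ the arcs whose reversals it uses.

A *forward ball* is a set
$$\{v:\operatorname{dist}_{\mathcal G_R}(C,v)\le\theta\},$$
where $R$ arises from $\emptyset$ by at most $6D^2$ augmentations, $C$ is a set of at most $302D^3$ nodes, and $\theta\ge0$. A *backward ball* is a forward ball of the graph obtained by reversing all arcs of $\mathcal G$. A *region* is the intersection of a forward ball and a backward ball.

An augmentation is determined by two nodes, and for given $R$ and $C$ there are at most $|\mathcal N|$ different balls. Hence all regions can be listed in time $L^{O(D^3)}$, where $L$ is the input length.

A *state* is a pair $(Y,\mathbf b)$. Here $Y$ is a region, and $\mathbf b=(b_1,\dots,b_k)$ consists of integer vectors on $\mathcal N$ with
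$$\sum_j\|b_j\|_1\le1208D^3 .$$
A design $F$ *fits* $(Y,\mathbf b)$ if $F=F[Y]$ and, for each $j$, it admits a flow within the capacities $u_j$ whose net outflow at each node $v$ is $b_j(v)$. This can be tested by $k$ maximum flow computations.

The algorithm stores at most one design for each state, and initially stores none. Let $\mathcal F$ denote the family of stored designs together with the empty design. The following round is performed $D|\mathcal N|$ times.

- Go through all states $(Y,\mathbf b)$, all $F',F''$ that belong to $\mathcal F$ at the start of the round, and all sets $F_0$ of at most $7D^2$ modes.
- Form $F=(F'\cup F''\cup F_0)[Y]$.
- If $F$ is a design that fits $(Y,\mathbf b)$, store it for this state, unless a cheaper design is already stored there.

At the end, the algorithm returns the cheapest feasible design in $\mathcal F$. If there is none, it reports that the instance is infeasible.

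**Theorem 1:** On every directed graph, and for all modes satisfying (3), this algorithm solves the mode selection problem exactly in time $L^{O(D^3)}$.

The rest of this section proves the theorem. The algorithm never returns an infeasible design, so we may assume that the instance is feasible.

Let $H$ be the optimal design. We also regard $H$ as a set of arcs. For $e\in H$, we write $a_e$ for the price of its mode, so that $a_e\ge\ell_e$. For each demand $j$, fix $h_j$ simple $s_j$–$t_j$ paths that together respect the capacities $u_j$ of $H$. Call all these paths $P_1,\dots,P_D$. Since prices are positive, every arc of $H$ lies on one of them.

For $Y\subseteq\mathcal N$, consider the segments in $Y$ of the paths of demand $j$. Let $b^Y_j(v)$ be the number of them that start at $v$, minus the number that end at $v$.

**Lemma 1:** If $(Y,\mathbf b^Y)$ is a state, then $H[Y]$ is the unique cheapest design that fits it.

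*Proof:* The segments themselves show that $H[Y]$ fits the state. Let $F$ be any design that fits it. Then $(H\setminus H[Y])\cup F$ is a design, because its two parts use different arcs.

For each $j$, replace the flow on the arcs inside $Y$ by the flow in $F$ with the same net outflows. This gives an $s_j$–$t_j$ flow of value $h_j$, so the new design is feasible. Therefore $a(F)\ge a(H[Y])$, and equality forces $F=H[Y]$. □

### B. Potentials

Let $\ell^\circ_e=0$ for $e\in H$, and $\ell^\circ_e=\ell_e$ otherwise. For $p:\mathcal N\to\mathbb R$ and $\alpha<\beta$, let $p^{\alpha,\beta}=\min\{\beta,\max\{\alpha,p\}\}$. We call $p$ *tame* if

$$\sum_{e\in\mathcal A}\big(\Delta_ep^{\alpha,\beta}-\ell^\circ_e\big)^+\le3D(\beta-\alpha)\quad\text{for all }\alpha<\beta.\tag{4}$$

Informally, only $O(D)$ disjoint paths can climb a tame function cheaply, even if the arcs of $H$ are free. Constant functions are tame, and adding a constant preserves tameness.

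**Lemma 2:** Let $p$ be tame, and let $U$ be $\{p\le\theta\}$ or $\{p<\theta\}$. Then each $P_i$ has at most $7D$ arcs crossing $U$.

*Proof:* Since $\mathcal N$ is finite, there are $\alpha<\beta$ with $p\le\alpha$ on $U$ and $p\ge\beta$ outside $U$. Each arc of $H$ that leaves $U$ contributes $\beta-\alpha$ to (4). So $P_i$ leaves $U$ at most $3D$ times, and hence enters it at most $3D+1$ times. □

The next lemma turns the optimality of $H$ into a way of cutting any part of it.

**Lemma 3:** Let $S\subseteq H$ be nonempty, and put $w=a(S)$ and $\rho=w/(2D)$. There are an index $i$ and a tame function $p$ such that

1. $p=0$ at the first node of $P_i$, and $p=\rho$ at its last node;
2. for each arc $e$ of $P_i$, we have $\Delta_ep\le a_e$ if $e\in S$, and $\Delta_ep\le0$ if $e\notin S$.

*Proof:* Define costs per unit flow by
$$d_e=\begin{cases}a_e,& e\in S,\\ 0,& e\in H\setminus S,\\ \ell_e,& e\notin H.\end{cases}$$
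For demand $j$, give each arc of $H$ the capacity $u_j$ of its mode, and give every other arc capacity one. Let $\varphi_j$ be the minimum cost of an $s_j$–$t_j$ flow of value $h_j$ in this network, and take an integral optimal flow for each $j$.

Form a design from $H\setminus S$, the modes of $S$ whose arcs are used by these flows, and the cheapest mode of each used arc outside $H$. By (3) this design is feasible. Its cost is at most $a(H)-w+\sum_j\varphi_j$, so $\sum_j\varphi_j\ge w$. Fix a demand $j$ with
$$\varphi_j\ge wh_j/D,$$
and write $u_e$ for the capacities in its network. By (3), $u_e\ge1$ for every $e\in\mathcal A$.

By flow duality, $\varphi_j$ is the maximum over $\pi:\mathcal N\to\mathbb R$ of
$$h_j\big(\pi(t_j)-\pi(s_j)\big)-\sum_{e\in\mathcal A}u_e(\Delta_e\pi-d_e)^+ .$$
Take a maximizer with $\pi(s_j)=0$. Then $\pi(t_j)>0$, because $\varphi_j>0$. Truncating $\pi$ to $[0,\pi(t_j)]$ does not decrease the expression, so we may assume that all values of $\pi$ lie in this interval.

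For an arc $e=(v,v')$, split the possibly empty interval $(\pi(v),\pi(v')]$ into
$$J_e=\big(\pi(v),\min\{\pi(v'),\pi(v)+d_e\}\big],\qquad X_e=\big(\pi(v)+d_e,\pi(v')\big].$$
Writing $|\cdot|$ for Lebesgue measure, we have $|J_e|\le d_e$ and $|X_e|=(\Delta_e\pi-d_e)^+$. With $\xi(\theta)=\sum_{e:\,\theta\in X_e}u_e$, we obtain
$$\varphi_j=\int_0^{\pi(t_j)}\big(h_j-\xi(\theta)\big)\,d\theta .$$

For each path $P_i$ of demand $j$, let $\Theta_i$ be the set of $\theta\in(0,\pi(t_j)]$ such that $\xi(\theta)<h_j$ and $\theta\notin X_e$ for all arcs $e$ of $P_i$. At most $u_e$ paths of demand $j$ use the arc $e$. Hence each $\theta\in(0,\pi(t_j)]$ lies in at least $h_j-\xi(\theta)$ of the sets $\Theta_i$. It follows that $\sum_i|\Theta_i|\ge\varphi_j$. As there are $h_j$ such paths, we can fix one with $|\Theta_i|\ge w/D$.

Let $\eta(\theta)$ be the number of arcs $e\in H$ with $\theta\in J_e$. Its integral is at most $\sum_{e\in H}d_e=w$. Thus $\eta>2D$ on a set of measure at most $w/(2D)$. We can therefore choose a finite union of intervals $\Theta\subseteq\Theta_i$ with $|\Theta|=\rho$ on which $\eta\le2D$. Define
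$$\chi(x)=|\Theta\cap(0,x]|,\qquad p(v)=\chi(\pi(v)).$$
Property 1 is immediate. For an arc $e$ of $P_i$, the set $\Theta$ misses $X_e$, so $\Delta_ep\le|J_e|\le d_e$. This is property 2.

It remains to verify (4). Given $\alpha<\beta$, let $\Theta'=\{\theta\in\Theta:\alpha<\chi(\theta)\le\beta\}$. The map $\chi$ carries $\Theta$ onto $[0,\rho]$, up to finitely many points, and preserves measure. Hence $|\Theta'|\le\beta-\alpha$, and every arc satisfies
$$\Delta_ep^{\alpha,\beta}\le|\Theta'\cap J_e|+|\Theta'\cap X_e| .$$
For $e\notin H$, the first term on the right is at most $\ell_e=\ell_e^\circ$. Using $u_e\ge1$, the left side of (4) is therefore at most
$$\sum_{e\in H}|\Theta'\cap J_e|+\sum_{e\in\mathcal A}|\Theta'\cap X_e|\le\int_{\Theta'}(\eta+\xi)\,d\theta\le3D(\beta-\alpha).$$
This proves the lemma. □

### C. Boxes

A *box* $B$ consists of a subpath $I_i$ of $P_i$ and two tame functions $p_i,q_i$, for each $i=1,\dots,D$. The subpath $I_i$ may be a single node. We require that

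- $p_i>0$ at every node of $P_i$ after $I_i$;
- $q_i<0$ at every node of $P_i$ before $I_i$.

For a margin $r\ge0$, let
$$B(r)=\{v\in\mathcal N:\ p_i(v)\le-r\ \text{ and }\ q_i(v)\ge r\ \text{ for all }i\}.$$
These sets shrink as $r$ grows.

Let $S(B)$ be the set of arcs $e\in H$ that lie in $I_i$ for every $i$ with $e\in P_i$. The *weight* of $B$ is $w(B)=a(S(B))$. Its *size* is the sum of the numbers of arcs of $I_1,\dots,I_D$. Every node of $P_i$ in $B(0)$ lies in $I_i$, and $P_i$ is simple. Hence

$$H[B(r)]\subseteq S(B)\quad\text{for all }r\ge0.\tag{5}$$

Put $\gamma=1/(6D)$ and $\varepsilon=1/(12D)$. When we split a box, the new function replaces an old one. Thus a box is always described by $2D$ functions, however many splits led to it.

**Lemma 4:** Let $B$ be a box of weight $w>0$. There are boxes $B',B''$ of smaller size and of weight at most $(1-\gamma)w$, and a set $F_0\subseteq H$ with $|F_0|\le7D^2$, such that
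$$H[B(r)]\subseteq H[B'(r)]\cup H[B''(r)]\cup F_0\quad\text{for }0\le r\le\varepsilon w .$$

*Proof:* Apply Lemma 3 to $S=S(B)$, obtaining $i$, $p$ and $\rho$. Note that $\rho/3=\gamma w$ and $\rho/6=\varepsilon w$.

Let $x$ be the last node of $P_i$ with $p(x)\le2\rho/3$. The function $p$ increases along the arc of $P_i$ that leaves $x$. By property 2, this arc lies in $S$, and hence in $I_i$. Obtain $B'$ from $B$ by ending $I_i$ at $x$ and replacing $p_i$ by $p-2\rho/3$. By the choice of $x$, this is a box, and its size is smaller.

Along the part of $P_i$ from $x$ onward, $p$ rises by at least $\rho/3$. By property 2, the arcs of $S$ on this part have total price at least $\rho/3$. None of them is in $S(B')$, and $S(B')\subseteq S$. Thus $w(B')\le(1-\gamma)w$.

Similarly, let $y$ be the first node of $P_i$ with $p(y)\ge\rho/3$. The arc of $P_i$ that enters $y$ lies in $S$, and hence in $I_i$. Obtain $B''$ from $B$ by starting $I_i$ at $y$ and replacing $q_i$ by $p-\rho/3$. This is a box of smaller size. The arcs of $S$ on $P_i$ before $y$ have total price at least $\rho/3$, so $w(B'')\le(1-\gamma)w$.

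Let $r\le\rho/6$ and $v\in B(r)$. If $p(v)\le\rho/2$ then $v\in B'(r)$, and otherwise $v\in B''(r)$. We can therefore take $F_0$ to be the set of arcs of $H$ that cross $\{p\le\rho/2\}$. By Lemma 2, $|F_0|\le7D^2$. □

### D. Approximating a Box by a Region

Boxes depend on $H$, whereas regions depend only on the input. The next lemma connects them. Let $\mathcal N(H)$ be the set of nodes on $P_1,\dots,P_D$.

**Lemma 5:** Let $B$ be a box of weight $w>0$, and put $r_1=\varepsilon w$ and $r_0=(1-\gamma)r_1$. There is a region $Y$ such that
$$\mathcal N(H)\cap B(r_1)\subseteq Y\subseteq B(r_0)$$
and each $P_i$ has at most $604D^2$ segments in $Y$. In particular, $(Y,\mathbf b^Y)$ is a state.

*Proof:* Put $K=\mathcal N(H)\cap B(r_1)$ and
$$\delta=r_1-r_0=\frac{w}{72D^2}.$$
For any $r\ge0$, Lemma 2, applied to the $2D$ functions of $B$, shows that $P_i$ crosses $B(r)$ at most $14D^2$ times. So $P_i$ has at most $7D^2+1\le8D^2$ segments in $B(r)$. By (5), these segments have total length at most $w$.

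We first construct a forward ball that contains $K$ and misses
$$Z=\{v:\ p_i(v)>-r_0\text{ for some }i\}.$$

*Step 1: the augmentations.* Let $\psi=\max_i p_i^{-r_1,-r_0}$. Then $\psi=-r_1$ on $K$ and $\psi=-r_0$ on $Z$. For every arc, $\Delta_e\psi\le\max_i\Delta_ep_i^{-r_1,-r_0}$. Summing (4) over $i$ and using $\ell_e\ge\ell_e^\circ$ gives

$$\sum_{e\in\mathcal A}(\Delta_e\psi-\ell_e)^+\le3D^2\delta.\tag{6}$$

Start with $R=\emptyset$. As long as some $v\in K$ and $v'\in Z$ satisfy $\operatorname{dist}_{\mathcal G_R}(v,v')\le\delta/2$, augment $R$ from $v$ to $v'$. Each augmentation raises $\sum_{e\in R}\Delta_e\psi$ by exactly $\delta$, and raises $\sum_{e\in R}\ell_e$ by at most $\delta/2$. After $\nu$ augmentations, (6) gives
$$\nu\delta\le\nu\delta/2+3D^2\delta .$$
So the process stops with $\nu\le6D^2$. Decompose the final $R$ into cycles and $\nu$ simple paths $Q_1,\dots,Q_\nu$ from $K$ to $Z$.

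*Step 2: the centers.* On each of $Q_1,\dots,Q_\nu$, mark the last node that lies in $K$. On each segment of each $P_i$ in $B(r_1)$, mark the first node. Then walk along the segment, and mark a node whenever the length travelled since the previous mark of this walk exceeds $\delta/4$.

Let $C\subseteq K$ be the set of marked nodes. Since $4w/\delta=288D^2$,
$$|C|\le6D^2+D(8D^2+288D^2)\le302D^3 .$$

Put $\lambda(v)=\operatorname{dist}_{\mathcal G_R}(C,v)$. By the stopping rule, $\lambda>\delta/2$ on $Z$. We claim that $\lambda\le\delta/4$ on $K$. By the spacing of the marks, it suffices to show that $\lambda(v')\le\lambda(v)+\ell_e$ for each arc $e=(v,v')$ of a segment in $B(r_1)$. There are three cases.

- If $e\notin R$, then $e$ is an arc of $\mathcal G_R$ of length $\ell_e$.
- If $e$ is on a cycle of the decomposition, then the rest of that cycle, reversed, is a $v$–$v'$ path of length zero in $\mathcal G_R$.
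- If $e$ is on one of $Q_1,\dots,Q_\nu$, then $v'\in K$ comes no later than the marked last node of that path in $K$. Following the path backward from that node gives $\lambda(v')=0$.

This proves the claim. Thus for every $\theta\in[\delta/4,\delta/2]$, the forward ball $\{\lambda\le\theta\}$ contains $K$ and misses $Z$.

*Step 3: the radius.* The function $\lambda$ is nondecreasing along each arc of $R$, since the reversed arc has length zero. So each of $Q_1,\dots,Q_\nu$ leaves the ball at most once, and no cycle of the decomposition leaves it.

An arc $e\notin R$ leaves the ball only for $\theta$ in an interval of length at most $\ell_e$. By (5), the arcs of $H[B(r_0)]$ have total length at most $w$. Averaging over $[\delta/4,\delta/2]$, we find a $\theta$ for which at most $4w/\delta=288D^2$ arcs of $H[B(r_0)]\setminus R$ leave the ball. Call this ball $Y^+$. In all, at most $294D^2$ arcs of $H[B(r_0)]$ leave $Y^+$.

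*Step 4: the backward ball.* When all arcs are reversed, the functions $-q_i$ satisfy (4). The bounds on the number and length of the segments are unchanged. So Steps 1–3 apply to the reversed graph, with the same set $K$ and with $-q_i$ in place of $p_i$. They give a backward ball $Y^-\supseteq K$ on which $q_i\ge r_0$ for all $i$, and which at most $294D^2$ arcs of $H[B(r_0)]$ enter.

Let $Y=Y^+\cap Y^-$. Then $K\subseteq Y\subseteq B(r_0)$.

Fix $i$, and consider the at most $8D^2$ segments of $P_i$ in $B(r_0)$. Together they leave $Y^+$ at most $294D^2$ times. They enter $Y^-$ at most $294D^2$ times, so they leave it at most $302D^2$ times. Each segment of $P_i$ in $Y$ ends at one of these exits or at the end of a segment in $B(r_0)$. Hence there are at most
$$(294+302+8)D^2=604D^2$$
of them. Each segment contributes at most two to $\sum_j\|b_j^Y\|_1$, so this sum is at most $1208D^3$. □

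### E. Proof of Theorem 1

We prove the following claim by induction on $\tau$.

*For every box $B$ of size at most $\tau$, there is a design $F$ with*
$$H[B(\varepsilon w(B))]\subseteq F\subseteq H$$
*that belongs to $\mathcal F$ after $\tau$ rounds and at all later times.*

If $w(B)=0$, then $S(B)=\emptyset$, and by (5) we can take $F=\emptyset$. This includes the case $\tau=0$.

Now let $w(B)>0$. Take $B',B'',F_0$ from Lemma 4, and $Y,r_0,r_1$ from Lemma 5. Both $\varepsilon w(B')$ and $\varepsilon w(B'')$ are at most $r_0$. So, by induction, after $\tau-1$ rounds $\mathcal F$ contains designs $F',F''\subseteq H$ with
$$H[B'(r_0)]\subseteq F',\qquad H[B''(r_0)]\subseteq F''.$$
Lemmas 4 and 5 give
$$H[Y]\subseteq H[B(r_0)]\subseteq F'\cup F''\cup F_0\subseteq H .$$
Therefore $(F'\cup F''\cup F_0)[Y]=H[Y]$, and round $\tau$ examines this design for the state $(Y,\mathbf b^Y)$. By Lemma 1, it is stored and never replaced. Since $\mathcal N(H)\cap B(r_1)\subseteq Y$, it contains $H[B(r_1)]$. This proves the claim.

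Apply the claim to the box with $I_i=P_i$, $p_i\equiv-a(H)$ and $q_i\equiv a(H)$ for all $i$. Its weight is $a(H)$, its size is less than $D|\mathcal N|$, and $B(\varepsilon a(H))=\mathcal N$. Hence $H\in\mathcal F$ at the end, and the algorithm returns $H$.

There are $L^{O(D^3)}$ states and $L^{O(D^2)}$ choices of $F_0$. A round examines a number of candidates that is polynomial in these two quantities, and all numbers involved have polynomial bit length. The total time is $L^{O(D^3)}$. □

## IV. Applications to Network Coding

### A. A Single Session

**Theorem 2:** On every directed network with integral capacities and nondecreasing cost functions, problem (1) can be solved exactly in time $L^{O(k^3h^3)}$.

*Proof:* Delete the arcs of capacity zero, and create a demand $(s,t,h)$ for each $t\in\mathcal T$. An acyclic flow of value $h$ is at most $h$ on every arc, so we may restrict (1) to $z_e\le h$.

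For each integer $1\le z\le\min\{c_e,h\}$, give arc $e$ a mode with price $f_e(z)-f_e(0)$ and capacity $z$ for every demand. Condition (3) holds. Feasible designs correspond to the feasible solutions of the restricted problem, with the same cost up to an additive constant. Apply Theorem 1 with $D=kh$. □

The same proof allows each terminal to have its own source and its own rate. In particular, a cheapest subgraph of a directed graph with prescribed numbers of arc-disjoint paths between given pairs can be found in polynomial time when the total requirement is fixed. This covers the cases raised in [5], [9], [10].

The restrictions in Theorem 2 are needed. Unless P = NP, neither $h$ nor $k$ can be left unbounded [4], [5]. Unless FPT = W[1], the exponent must grow with $k$ already for $h=2$ [7].

### B. Competing Sessions

Here modes with unequal capacities are essential. Reserving one packet per frame for each session on every used arc makes (3) hold.

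**Theorem 3:** Fix positive integers $n$ and $D_0$. Consider the feasible instances of (2) with $\sum_\sigma h_\sigma|\mathcal T_\sigma|\le D_0$, on arbitrary directed networks with nondecreasing cost functions. In polynomial time, one can find an integral vector $\mathbf z$ with $0\le z_e\le c_e$, and nonnegative integral vectors $\mathbf u^1,\dots,\mathbf u^m$, such that

1. $\sum_ef_e(z_e)$ is at most the optimal value of (2);
2. $\sum_\sigma\mathbf u^\sigma\le(n+m)\mathbf z$;
3. $\mathbf u^\sigma$ supports rate $nh_\sigma$ for session $\sigma$, for each $\sigma$.

*Proof:* Delete the arcs of capacity zero. For each session $\sigma$ and each of its terminals, create a demand of value $nh_\sigma$ from the source of $\sigma$ to that terminal.

Give arc $e$ one mode for each integer tuple $(z,u^1,\dots,u^m)$ with
$$1\le z\le\min\Big\{c_e,\sum_\sigma h_\sigma\Big\},\qquad1\le u^\sigma\le nh_\sigma,\qquad\sum_\sigma u^\sigma\le(n+m)z .$$
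This mode has price $f_e(z)-f_e(0)$, and capacity $u^\sigma$ for each demand of session $\sigma$. Condition (3) holds, each arc has a bounded number of modes, and $D\le nD_0$. So Theorem 1 finds an optimal design in polynomial time. Every feasible design gives vectors with properties 2 and 3.

For property 1, take an optimal solution $(\mathbf z^*,\mathbf y)$ of (2). We may assume that $y_e^\sigma\le h_\sigma$ and $z^*_e\le\sum_\sigma h_\sigma$ for all $e$ and $\sigma$. On each arc with $z_e^*\ge1$, set
$$u_e^\sigma=\max\{1,\lceil ny_e^\sigma\rceil\}\le ny^\sigma_e+1 .$$
Then $\sum_\sigma u_e^\sigma\le nz_e^*+m\le(n+m)z_e^*$, so $(z^*_e,u_e^1,\dots,u_e^m)$ is a mode. Switch off all other arcs. Since $\mathbf u^\sigma\ge n\mathbf y^\sigma$, this design is feasible, and its link rates are $\mathbf z^*$. The optimal design costs no more. □

Thus session $\sigma$ delivers $nh_\sigma$ packets per frame of $n+m$ time units, and no capacity is exceeded. To lose at most a fraction $\zeta$ of each rate, it suffices to take $n=\lceil m/\zeta\rceil$, whatever the size of the network.

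For unicast sessions of rate one on unit-capacity links, the cost is at most that of the cheapest arc-disjoint paths, whenever such paths exist. Deciding their existence is NP-hard [12].

### C. Bounded Generation Size

Decoding complexity can also be limited by coding only within blocks of at most $g$ packets, and letting different blocks use different subgraphs.

A *block* $\kappa$ of session $\sigma$ consists of an integer $1\le g_\kappa\le g$ and a vector $\mathbf z^\kappa\in\{0,\dots,g\}^{\mathcal A}$ that supports rate $g_\kappa$ for $\sigma$. Suppose it is sent $y_\kappa$ times per time unit on average. With rational costs $\omega_e\ge0$ per packet and rational rates $h_\sigma$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_\kappa y_\kappa\sum_e\omega_ez^\kappa_e\\
\text{subject to}\quad&\sum_{\kappa\text{ of }\sigma}g_\kappa y_\kappa\ge h_\sigma\ \ \forall\sigma,\qquad\sum_\kappa y_\kappa z_e^\kappa\le c_e\ \ \forall e,\qquad\mathbf y\ge0 .
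\end{aligned}\tag{7}
$$

**Corollary 1:** Fix $g$ and $k$. If every session has at most $k$ terminals, then (7) can be solved exactly in polynomial time, for arbitrary rates and any number of sessions.

*Proof:* The dual of (7) has variables $\pi_\sigma\ge0$ and $\lambda_e\ge0$. It has one constraint for each block $\kappa$ of each session $\sigma$:
$$g_\kappa\pi_\sigma\le\sum_e(\omega_e+\lambda_e)z^\kappa_e .$$
For each $\sigma$ and each value of $g_\kappa$, Theorem 2 minimizes the right side in polynomial time. This is a separation oracle for the dual.

Given such an oracle, the ellipsoid method solves a rational linear program whose individual constraints have polynomial encoding length in polynomial time. It also returns optimal multipliers with polynomial support [18, Sec. 6.5]. These multipliers form an optimal solution of (7). Finally, the dual is always feasible, so it is unbounded exactly when (7) is infeasible. □

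## V. Conclusion

We showed that minimum cost integral network coding is polynomial on all directed networks when the rate and the number of terminals are fixed. Together with the known hardness results, this determines which of the two parameters must be bounded. Under the same restrictions, competing sessions can be served at no more than the optimal time-sharing cost, with an arbitrarily small loss of rate and a time unit independent of the network.

Our algorithm is centralized, and its exponent is far too large for practical use. We do not know whether the exponent can be made linear in $kh$, or whether (2) can be solved in polynomial time with no loss of rate when the rates and the number of terminals are fixed.
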